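# A Converse to the Cauchy Bounds on the Largest Singular Value of a Matrix and a Characterization of the SIRT Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a matrix $A$ and positive weights, let $G_{ij}=A_{ij}\sqrt{\alpha_i}\sqrt{\beta_j}$. Suppose that $\alpha_i$ is a fixed function of the unordered list of non-zero entries in row $i$, and $\beta_j$ a fixed function of the corresponding list for column $j$. We show that $\|G\|_2\le 1$ for all matrices, of all sizes, if and only if there is a single positive function $f$ such that we always have

$$\alpha_i^{-1}\ge\sum_j f(A_{ij}),\qquad \beta_j^{-1}\ge\sum_i |A_{ij}|^2/f(A_{ij}),$$

the sums running over non-zero entries. The analogous statement holds when the rows and columns first exchange their lists any fixed number of times.

In the first setting, suppose also that the weights depend only on moduli, give a scale-invariant iteration, and stay bounded away from zero on the lists $(1,t)$, $0<t\le1$. Then $f(t)$ can be taken to be a multiple of $|t|^{2-a}$, with $a$ in $[0,2]$. The SIRT weights are exactly the maximal weights of this kind.

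We also show that the exponent in Byrne's bound may be chosen separately for each row. If no column has more than $s$ non-zero entries, then

$$\|A\|_2^2\le\Big(1+\frac12+\dots+\frac1s\Big)\max_i\ \min_{0\le a\le2}\ \sum_j\Big(\sum_m|A_{mj}|^a\Big)|A_{ij}|^{2-a},$$

and the constant is best possible for every $s$.

## 1 Introduction and Notation

In image reconstruction, a large sparse system $Ax=b$, with $I$ equations and $J$ unknowns, is often solved by a simultaneous iteration

$$x_j^k=x_j^{k-1}+\lambda\beta_j\sum_i\alpha_i\overline{A_{ij}}\big(b_i-(Ax^{k-1})_i\big).\tag{1.1}$$

Every $\lambda$ in $(0,2)$ may be used precisely when the matrix with entries $G_{ij}=A_{ij}\sqrt{\alpha_i}\sqrt{\beta_j}$ has $\|G\|_2\le1$. One therefore wants weights that are large, cheap to compute, and known in advance to have this property.

Throughout, matrices have no zero rows or columns, and sums over $i$ and $j$ involve only non-zero entries. We write $L=\|A\|_2^2$, let $s_j$ count the non-zero entries of column $j$, and put $s=\max_js_j$. For $a$ in $[0,2]$, let

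$$r_{ai}=\sum_j|A_{ij}|^{2-a},\qquad c_{aj}=\sum_i|A_{ij}|^a,\qquad p_{ai}=\sum_jc_{aj}|A_{ij}|^{2-a}.$$

The SIRT family of van der Sluis and van der Vorst [19] uses $\alpha_i=r_{ai}^{-1}$ and $\beta_j=c_{aj}^{-1}$. It contains SART [1], for $a=1$, and CARP1 [11] and the unweighted simultaneous DROP [5], for $a=0$. Pock and Chambolle [15] use the same family to precondition primal-dual methods. The *component-averaging* (CAV) method [6] takes $\alpha_i=p_{0i}^{-1}$ and $\beta_j=1$. Byrne [3] based a common treatment of the reconstruction methods on the bounds

$$L\le\max_ip_{ai},\qquad L\le\max_j\sum_ir_{ai}|A_{ij}|^a.\tag{1.2}$$

Each of these results comes from one application of Cauchy's Inequality, in which $|A_{ij}|^2$ is factored into a part charged to the row and a part charged to the column. In this paper we ask whether any other kind of weight, computed from the same sort of information, could do better.

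Theorem 3.1 shows that, among the local rules defined below, none can. Theorem 4.2 identifies the conditions under which the factorization must be by powers, so that the sufficient condition of [3, Corollary 2.8] becomes necessary. For methods of CAV type there is more freedom. We use it in Section 2 to obtain a bound that can be smaller than all the bounds (1.2) by an arbitrarily large factor.

The factorization argument goes back to Schur [17]. For a single non-negative matrix its converse is known, since the Perron vectors supply a factorization; see Gagliardo [10] for integral operators. Ruozzi and Tatikonda [16] proved a related converse for signed symmetric matrices, using graph covers. The corresponding question for the radii in Gershgorin's theorem is studied in [4, 12]. A factorization obtained from Perron vectors depends on the whole matrix. The point of Theorem 3.1 is that one factorization serves all matrices at once, and that it uses only information common to the row and the column concerned.

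By a *list* we mean a finite non-empty multiset. The *label of depth one* of a non-zero entry is $\ell^1_{ij}=A_{ij}$. Given the labels of depth $d$, the *type* $\xi_i^d$ of row $i$ is the list of labels in that row, and the type $\eta_j^d$ of column $j$ is the list of labels in that column. We then put

$$\ell_{ij}^{d+1}=(\ell_{ij}^d,\xi_i^d,\eta_j^d).\tag{1.3}$$

A label $\tau$ determines the value of its entry, which we denote by $A_\tau$.

A *rule of depth $d$* is a pair of positive functions $R$ and $C$, which assigns the weights

$$\alpha_i=1/R(\xi_i^d),\qquad\beta_j=1/C(\eta_j^d).$$

No continuity is assumed. The SIRT rules have depth one, and CAV has depth two. A rule may use the signs or phases of the entries. It has no access to the indices $i,j$ or the sizes $I,J$.

A class $\mathcal M$ of matrices is *local, of depth $d$*, if it consists of all matrices whose row types lie in one given set and whose column types lie in another. The complex, the real, and the non-negative matrices form local classes. So do the matrices with rows of length one, and those with a given bound on $s$. A rule is *safe on $\mathcal M$* if $\|G\|_2\le1$ for every $A$ in $\mathcal M$, whatever its size.

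## 2 Upper Bounds for L from Cauchy's Inequality

We first record the standard estimate.

**Lemma 2.1** *Let a number $f_{ij}>0$ be given for each non-zero entry. If*

$$\alpha_i^{-1}\ge\sum_jf_{ij},\qquad\beta_j^{-1}\ge\sum_i|A_{ij}|^2/f_{ij},$$

*for all $i$ and $j$, then $\|G\|_2\le1$.*

**Proof:** For any vectors $u$ and $v$,

$$|u^\dagger Av|^2\le\Big(\sum_{i,j}f_{ij}|u_i|^2\Big)\Big(\sum_{i,j}\frac{|A_{ij}|^2}{f_{ij}}|v_j|^2\Big)\le\Big(\sum_i\frac{|u_i|^2}{\alpha_i}\Big)\Big(\sum_j\frac{|v_j|^2}{\beta_j}\Big).$$

∎

The choice $f_{ij}=|A_{ij}|^{2-a}$ gives SIRT, and $f_{ij}=c_{aj}|A_{ij}|^{2-a}$ gives the first bound in (1.2). In that bound every row must use the same $a$. To remove this restriction, let

$$\omega_{ij}=\max_{0\le a\le2}\frac{|A_{ij}|^a}{c_{aj}},\qquad Z_j=\sum_i\omega_{ij},\qquad q_i=\sum_j\frac{Z_j|A_{ij}|^2}{\omega_{ij}}.$$

The numbers $\omega_{ij}/Z_j$ form Shtarkov's normalized maximum-likelihood distribution [18], a device we borrow from universal coding. Let $Z=\max_jZ_j$ and $H_s=1+\frac12+\dots+\frac1s$. Let $K$ be the largest ratio between the moduli of two non-zero entries in the same column.

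**Theorem 2.1** *The weights $\alpha_i=q_i^{-1}$ and $\beta_j=1$ give $\|G\|_2\le1$. Moreover,*

$$q_i\le Z\min_{0\le a\le2}p_{ai}$$

*for every $i$, and*

$$Z\le\min\Big\{H_s,\ 1+\sqrt{\tfrac12\log K}\Big\}.$$

**Proof:** The first assertion is Lemma 2.1 with $f_{ij}=Z_j|A_{ij}|^2/\omega_{ij}$. The second holds because $|A_{ij}|^2/\omega_{ij}\le c_{aj}|A_{ij}|^{2-a}$ for every $a$.

For the third, let $t_1\ge\dots\ge t_n>0$ be the moduli in one column, and write

$$\pi_a(m)=\frac{t_m^a}{\sum_lt_l^a},\qquad\omega_m=\max_{0\le a\le2}\pi_a(m),\qquad Z(t)=\sum_m\omega_m.\tag{2.1}$$

The probabilities $\pi_a(m)$ are non-increasing in $m$. Hence $\omega_m\le1/m$, and $Z(t)\le H_s$.

Let $E_a$ and $V_a$ be the mean and variance of $\log t_m$ under $\pi_a$. Differentiation gives

$$\frac{d}{da}\pi_a(m)=\pi_a(m)(\log t_m-E_a),\qquad\frac{d}{da}E_a=V_a.$$

The derivatives of the $\pi_a(m)$ sum to zero, so their positive parts sum to at most $\frac12\sqrt{V_a}$. Integrating from $a=0$, we get

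$$Z(t)\le1+\frac12\int_0^2\sqrt{V_a}\,da\le1+\frac12\sqrt{2(E_2-E_0)}\le1+\sqrt{\tfrac12\log K}.$$

∎

**Corollary 2.1** *For every matrix,*

$$L\le\max_iq_i\le H_s\max_i\min_{0\le a\le2}p_{ai}.$$

The next two results use the following matrices. Given a list $t=(t_1,\dots,t_n)$ of positive numbers and $M>0$, let $N_m=\lceil M\omega_m/t_m^2\rceil$, with $\omega_m$ as in (2.1). The columns of $Q(t,M)$ are indexed by the points of an $N_1\times\dots\times N_n$ grid. Each grid line in direction $m$ gives a row, with the entry $t_m$ at its $N_m$ points.

Every column has the list $t$, and the vector of ones is an eigenvector of $Q^\dagger Q$. Therefore

$$L\ge\sum_mN_mt_m^2\ge MZ(t).\tag{2.2}$$

For a row in direction $m$, as $M\to\infty$,

$$p_{ai}=\frac{N_mt_m^2}{\pi_a(m)}\ge\frac{M\omega_m}{\pi_a(m)},\qquad\min_ap_{ai}=M+O(1),\qquad q_i=MZ(t)+O(1).\tag{2.3}$$

**Theorem 2.2** *For every $s$, the constant $H_s$ in Corollary 2.1 is the least one that gives an upper bound for $L$, even for non-negative matrices.*

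**Proof:** By (2.2) and (2.3), the constant must be at least $Z(t)$ for every list of length $s$. Take $t_l=\exp(-\gamma^l)$ and let $\gamma\to\infty$. With $a=\gamma^{-m-1/2}$, the number $t_l^a$ tends to one for $l\le m$ and to zero for $l>m$. Thus $\omega_m\to1/m$ and $Z(t)\to H_s$. ∎

**Theorem 2.3** *For every $\epsilon>0$ there is a non-negative matrix for which $\max_iq_i\le(1+\epsilon)L$, while both bounds in (1.2) exceed $L/\epsilon$ for every $a$ in $[0,2]$.*

**Proof:** Take integers $n>\max\{1,8/\epsilon\}$ and $k$ with $2^k\ge n^2$, and let $\delta=1/n$. Consider the lists of length $n$

$$t=(1,\delta,\dots,\delta),\qquad t'=(1,\delta^k,\dots,\delta^k).$$

Both have $\frac12\le\omega_1\le1$ and $\omega_m=1/n$ for $m\ge2$. Hence $Z^*=\max\{Z(t),Z(t')\}<2$.

Let $A$ be the direct sum of $Q(t,M)$, $Q(t',M)$ and their transposes. In a column of either transpose the non-zero entries are equal, so the rows of the transposes have $q_i=\sum_mN_mt_m^2$, with the corresponding list. Together with (2.2) and (2.3), this gives

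$$MZ^*\le L\le\max_iq_i=MZ^*+O(1).$$

If $\delta^a\ge\frac12$, the rows of $Q(t,M)$ in direction one have $p_{ai}\ge Mn/4$. If $\delta^a<\frac12$, the rows of $Q(t',M)$ in direction two have $p_{ai}\ge M2^k/n\ge Mn$. So the first bound in (1.2) is always at least $Mn/4$.

The second bound is the first bound for $A^T$, with exponent $2-a$. Since $A^T$ is a rearrangement of $A$, this too is at least $Mn/4$. The theorem follows on taking $M$ large. ∎

## 3 The Basic Converse Theorem

Our main result is that Lemma 2.1 accounts for every safe rule.

**Theorem 3.1** *Let $\mathcal M$ be a local class of depth $d$. A rule of depth $d$ is safe on $\mathcal M$ if and only if there is a positive function $f$ of the labels of depth $d$ such that, for every $A$ in $\mathcal M$ and all $i$ and $j$,*

$$\alpha_i^{-1}\ge\sum_jf(\ell_{ij}^d),\qquad\beta_j^{-1}\ge\sum_i\frac{|A_{ij}|^2}{f(\ell_{ij}^d)}.\tag{3.1}$$

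We need two lemmas. The first allows rows and columns to be taken apart and reassembled along equal labels. The same principle underlies the colored configuration model of Bordenave and Caputo [2].

**Lemma 3.1** *Suppose that labels $\tau_{ij}$ of depth $d$ are placed in some positions of a finite array. Assume that the list in every row is a row type of a matrix $A$, and the list in every column is a column type of $A$. Let $A'$ have the entries $A_{\tau_{ij}}$ in these positions and zeros elsewhere. Then the labels of depth $d$ of $A'$ are the $\tau_{ij}$.*

**Proof:** For $k\le d$, let $\tau^{(k)}$ be the label of depth $k$ obtained from $\tau$ by taking the first component $d-k$ times. We show by induction that $\ell^k_{ij}(A')=\tau_{ij}^{(k)}$. This is clear for $k=1$.

Let $k<d$. If $\tau$ belongs to a row type $\xi$ of $A$, then, by (1.3), the second component of $\tau^{(k+1)}$ is the list of the $\sigma^{(k)}$, for $\sigma$ in $\xi$. Apply this with $\tau=\tau_{ij}$ and with $\xi$ the list in row $i$ of the array. By the induction hypothesis, the second component of $\tau_{ij}^{(k+1)}$ is $\xi_i^k(A')$. In the same way the third component is $\eta_j^k(A')$, and the first is $\ell_{ij}^k(A')$. ∎

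For a positive function $f$ of labels, write

$$R_f(\xi)=\sum_{\tau\in\xi}f(\tau),\qquad C_f(\eta)=\sum_{\tau\in\eta}|A_\tau|^2/f(\tau),$$

counting multiplicities.

**Lemma 3.2** *Fix a rule $(R,C)$ of depth $d$ and a matrix $A$. Let $T$, $X$ and $Y$ be the finite sets of its labels, row types and column types. Let $\theta$ be the least number for which some $f:T\to(0,\infty)$ satisfies $R_f\le\theta R$ on $X$ and $C_f\le\theta C$ on $Y$. Then $\theta$ is the supremum of $\|G'\|_2$ over all matrices $A'$ with row types in $X$ and column types in $Y$, where $G'$ is $A'$ scaled by the rule.*

**Proof:** Consider the ratios $R_f(\xi)/R(\xi)$ and $C_f(\eta)/C(\eta)$ as smooth convex functions of the variables $\log f(\tau)$. Every label occurs in both a row type and a column type, so the maximum of these ratios tends to infinity at infinity. Its minimum $\theta>0$ is therefore attained, at some $f$ which we now fix. Lemma 2.1 gives $\|G'\|_2\le\theta$. We prove the reverse inequality in four steps.

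*Step 1: Multipliers.* At the minimum, some convex combination of the gradients of the ratios equal to $\theta$ is zero. Let $n_\xi(\tau)$ and $n_\eta(\tau)$ be the multiplicities of $\tau$ in $\xi$ and $\eta$. We obtain numbers $\mu_\xi,\mu'_\eta\ge0$, not all zero, and vanishing unless the corresponding ratio equals $\theta$, such that

$$m_\tau=\sum_{\xi\in X}\mu_\xi n_\xi(\tau),\qquad m'_\tau=\sum_{\eta\in Y}\mu'_\eta n_\eta(\tau)$$

satisfy

$$m_\tau f(\tau)=m'_\tau|A_\tau|^2/f(\tau)\tag{3.2}$$

for every $\tau$. Summing over $\tau$ gives $\theta\sum\mu_\xi R(\xi)=\theta\sum\mu'_\eta C(\eta)$. Both sides are then positive, so we may normalize to have

$$\sum_\xi\mu_\xi R(\xi)=\sum_\eta\mu'_\eta C(\eta)=1,\qquad\sum_\tau m_\tau f(\tau)=\theta.\tag{3.3}$$

With $z_\tau=f(\tau)/A_\tau$, Equation (3.2) becomes

$$m'_\tau=|z_\tau|^2m_\tau.\tag{3.4}$$

*Step 2: Levels.* Rows and columns taken in the proportions $\mu$ and $\mu'$ need not fit together, since $m_\tau$ and $m'_\tau$ may differ. We absorb the difference by using levels of geometrically varying size. Layered constructions of this kind are familiar from lower bounds for distributed algorithms [13].

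Fix positive integers $D$ and $N$. A *level* is a vector $h$ in $\{1,\dots,D\}^T$. Put

$$z^h=\prod_\tau z_\tau^{h_\tau},\qquad w(h)=|z^h|^{-2}.$$

At level $h$, create $\lfloor Nw(h)\mu_\xi\rfloor$ rows of each type $\xi$ and $\lfloor Nw(h)\mu'_\eta\rfloor$ columns of each type $\eta$. Each row or column has one *slot* for every label in its type, counted with multiplicity. Give the rows at level $h$ the value $u_i=z^h$, and the columns the value $v_j=z^h$. Writing $\xi_i$ and $\eta_j$ for the assigned types, we have from (3.3)

$$\sum_iR(\xi_i)|u_i|^2\le ND^{|T|},\qquad\sum_jC(\eta_j)|v_j|^2\le ND^{|T|}.\tag{3.5}$$

Let $h+1_\tau$ denote $h$ with its $\tau$th coordinate increased by one, and suppose that $h_\tau<D$. The rows at level $h$ have $Nw(h)m_\tau+O(1)$ slots labeled $\tau$. Here and below, $O(1)$ is bounded as $N\to\infty$ with $D$ fixed. By (3.4), the number of such slots in the columns at level $h+1_\tau$ is

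$$Nw(h)|z_\tau|^{-2}m'_\tau+O(1)=Nw(h)m_\tau+O(1).$$

Join as many of these row slots as possible to these column slots, in pairs, and call each pair a *link* with label $\tau$. For such a link,

$$\overline{u_i}A_\tau v_j=|z^h|^2z_\tau A_\tau=f(\tau)/w(h).$$

Do this for every $\tau$ and every $h$ with $h_\tau<D$. No slot is used twice, and (3.3) gives

$$\sum_{\rm links}\overline{u_i}A_\tau v_j=N(D-1)D^{|T|-1}\theta+O(1).\tag{3.6}$$

*Step 3: Unused slots.* For a large integer $M$, add new rows and columns, all with value zero, until each type occurs exactly $M$ times as often as it does in $A$. For each $\tau$, the total numbers of row slots and column slots labeled $\tau$ are now equal.

If $M$ is large enough, we can link every unused slot of an old row or column to a slot with the same label in a new column or row. The slots that remain all belong to new rows and columns, and are equally numerous on the two sides for each label. Pair them off. Every link added in this step has an end with value zero, so (3.5) and (3.6) still hold.

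*Step 4: Repeated links.* A row and a column may now be joined more than once. Replace every row and column by copies indexed by the subsets $E$ of the set of links, each copy keeping its type and value. Replace a link $e$ from $i$ to $j$ by links from $(i,E)$ to $(j,E\triangle\{e\})$, one for each $E$, where $\triangle$ is the symmetric difference.

Every slot is again used exactly once. Two distinct links from $i$ to $j$ now lead from $(i,E)$ to different copies of $j$. The three sums in (3.5) and (3.6) are multiplied by the same factor.

We now have an array as in Lemma 3.1. The resulting matrix $A'$ has the assigned types, so the rule gives it the weights $1/R(\xi_i)$ and $1/C(\eta_j)$. Consequently,

$$\|G'\|_2\ge\frac{|u^\dagger A'v|}{\big(\sum_iR(\xi_i)|u_i|^2\big)^{1/2}\big(\sum_jC(\eta_j)|v_j|^2\big)^{1/2}}\ge\Big(1-\frac1D\Big)\theta-O(1/N).$$

Let $N\to\infty$, and then $D\to\infty$. ∎

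**Proof of Theorem 3.1:** Sufficiency is Lemma 2.1. For necessity, assume that the rule is safe, and consider only the labels and types that occur in members of $\mathcal M$.

Any finitely many of these types occur together in one member $A$ of $\mathcal M$, since $\mathcal M$ is closed under direct sums. Every matrix $A'$ in Lemma 3.2 also belongs to $\mathcal M$, so $\theta\le1$. Therefore any finitely many of the inequalities

$$R_f(\xi)\le R(\xi),\qquad C_f(\eta)\le C(\eta)\tag{3.7}$$

have a common solution.

For each label $\tau$, fix a row type $\xi_\tau$ and a column type $\eta_\tau$ containing it. Their inequalities force $f(\tau)$ into the compact interval

$$\big[\,|A_\tau|^2/C(\eta_\tau),\ R(\xi_\tau)\,\big],$$

which is thus non-empty. The product of these intervals is compact, and each inequality (3.7) defines a closed subset of it.

These closed sets have the finite intersection property. Indeed, given finitely many inequalities, adjoin those for $\xi_\tau$ and $\eta_\tau$, for each label $\tau$ that they involve. Take the values at those labels from a common solution, and choose all other values in their intervals. By compactness, one $f$ satisfies all of (3.7), which is (3.1). ∎

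**Corollary 3.1** *Let $\mathcal M$ be a local class of depth $d$, and let $p>0$. Then $L\le p$ throughout $\mathcal M$ if and only if there is a positive function $f$ such that, throughout $\mathcal M$,*

$$\sum_jf(\ell^d_{ij})\le p,\qquad\sum_i|A_{ij}|^2/f(\ell^d_{ij})\le1.$$

**Proof:** Use the constant rule $R=p$, $C=1$. ∎

This applies to any valid bound of the form $L\le\max_iP(\xi_i^d)$, or its counterpart for columns, because the matrices on which the bound is at most $p$ form a local class. The function $f$ may depend on $p$. The bounds (1.2) and Nikiforov's walk-counting bounds [14] have this form.

**Corollary 3.2** *If a rule of depth $d$ is safe on a local class of depth $d$, then, for every member of the class, the matrix with entries $|G_{ij}|$ also has norm at most one.*

**Proof:** Apply Lemma 2.1 to the matrix of moduli, with $f_{ij}=f(\ell_{ij}^d(A))$. ∎

So a safe rule cannot profit from cancellation, although it is allowed to see the signs.

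## 4 Simultaneous Iterative Algorithms

We now use Theorem 3.1 to determine which rules make (1.1) converge.

### 4.1 The General Scheme

**Theorem 4.1** *Let the weights come from a rule of depth $d$, and let $\mathcal M$ be a local class of depth $d$. The iteration (1.1) converges for all $A$ in $\mathcal M$, all $b$ and $x^0$, and all $\lambda$ in $(0,2)$, if and only if (3.1) holds for some $f$.*

**Proof:** With $y_j=x_j/\sqrt{\beta_j}$ and $b'_i=\sqrt{\alpha_i}\,b_i$, the iteration becomes

$$y^k=y^{k-1}+\lambda G^\dagger(b'-Gy^{k-1}).$$

If $\|G\|_2\le1$, each component of $y^k$ in an eigenbasis of $G^\dagger G$ is constant or converges geometrically. If $\|G\|_2>1$, take $b=0$, $2/\|G\|_2^2<\lambda<2$, and $y^0$ a leading eigenvector; then $y^k$ is unbounded. Convergence is therefore equivalent to safety, and Theorem 3.1 applies. ∎

### 4.2 Some Characterizations

**The SIRT Algorithm:** Consider a rule of depth one that depends only on moduli, so that $R$ and $C$ are functions of lists of positive numbers.

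We call the rule *scale-invariant* if multiplying $A$ by $\gamma>0$ multiplies $\alpha_i\beta_j$ by $\gamma^{-2}$ at every non-zero entry. This means that (1.1) is unchanged when both sides of $Ax=b$ are multiplied by $\gamma$.

We call it *regular* if $R$ and $C$ are bounded on the two-entry lists $(1,t)$, $0<t\le1$. This means that a small entry beside a unit entry cannot drive a weight to zero. Every SIRT rule has both properties.

**Theorem 4.2** *Let a rule of depth one depend only on moduli, and be scale-invariant and regular. It is safe on the non-negative matrices if and only if there are constants $a$ in $[0,2]$ and $\kappa>0$ such that, for every matrix,*

$$\alpha_i\le\kappa^{-1}r_{ai}^{-1},\qquad\beta_j\le\kappa\,c_{aj}^{-1}.\tag{4.1}$$

**Proof:** Sufficiency follows from Lemma 2.1. For necessity, note that any two lists $\xi$ and $\eta$ with a common element occur as a row and a column crossing at that element. For such lists, scale-invariance gives

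$$\frac{R(\gamma\xi)}{R(\xi)}=\frac{\gamma^2C(\eta)}{C(\gamma\eta)}.$$

Given two row lists, we can choose $\eta$ to contain an element of each. The left side is therefore a function $\chi(\gamma)$ of $\gamma$ alone, and, for all lists,

$$R(\gamma\xi)=\chi(\gamma)R(\xi),\qquad C(\gamma\eta)=\frac{\gamma^2}{\chi(\gamma)}C(\eta).\tag{4.2}$$

In particular, $\chi(\gamma\gamma')=\chi(\gamma)\chi(\gamma')$.

Let $\mathcal F$ be the set of functions $g=\log f$ on $(0,\infty)$ for which $f$ satisfies all of (3.7). It is convex, and by Theorem 3.1 and its proof it is non-empty and compact in the topology of pointwise convergence. The maps

$$(U_\gamma g)(t)=g(\gamma t)-\log\chi(\gamma)$$

are continuous and affine, and they commute. They also map $\mathcal F$ into itself: for $\tilde f(t)=f(\gamma t)/\chi(\gamma)$, Equation (4.2) gives

$$R_{\tilde f}(\xi)=\frac{R_f(\gamma\xi)}{\chi(\gamma)}\le R(\xi),\qquad C_{\tilde f}(\eta)=\frac{\chi(\gamma)}{\gamma^2}C_f(\gamma\eta)\le C(\eta).$$

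The Markov–Kakutani Theorem [9, V.10.6] states that commuting continuous affine self-maps of a non-empty compact convex subset of a locally convex space have a common fixed point. A common fixed point here has $f(t)=\kappa\chi(t)$, with $\kappa=f(1)$.

By regularity and (3.7), both $\chi(t)$ and $t^2/\chi(t)$ are bounded on $(0,1]$. Replacing $t$ by $t^n$ and letting $n\to\infty$, we find that $t^2\le\chi(t)\le1$ there. Thus the multiplicative function $\chi$ is non-decreasing, and so is a power, with exponent between zero and two. Writing $\chi(t)=t^{2-a}$ turns (3.1) into (4.1). ∎

Say that one rule *dominates* another if its products $\alpha_i\beta_j$ are at least as large at every non-zero entry of every non-negative matrix. We identify rules with the same products.

**Corollary 4.1** *No safe rule of depth one dominates a SIRT rule, other than that rule itself. Hence the maximal members of the class of safe rules in Theorem 4.2 are exactly the SIRT rules with $0\le a\le2$.*

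**Proof:** Let a safe rule dominate SIRT with exponent $a$, and take $f$ from Theorem 3.1. For a row $(t',t)$ crossing a column $(t')$, we obtain

$$\big(f(t')+f(t)\big)\frac{t'^2}{f(t')}\le\big(t'^{\,2-a}+t^{2-a}\big)t'^{\,a}.$$

This says that $f(t)/f(t')\le(t/t')^{2-a}$. Exchanging $t$ and $t'$ gives equality, so $f$ is a multiple of $t^{2-a}$. By (3.1), SIRT then dominates the given rule as well. The last assertion follows from Theorem 4.2. ∎

**Corollary 4.2** *For each safe rule as in Theorem 4.2 there is one exponent $a$ such that, for every matrix and every $\lambda$ in $(0,1]$, the convergence factor of SIRT is no larger than that of the rule.*

**Proof:** The convergence factor is $1-\lambda\sigma^2$, where $\sigma$ is the least positive singular value of the scaled matrix. By (4.1), $G$ is obtained from the SIRT-scaled matrix by multiplying on each side by a diagonal matrix with entries in $(0,1]$. This preserves the rank and increases no singular value. ∎

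**The CAV Algorithm:** Now let $\beta_j=1$, and allow each row to inspect the columns that it meets.

**Corollary 4.3** *A rule of depth two with $\beta_j=1$ is safe on the non-negative matrices if and only if there are positive numbers $\pi(t,\eta)$, defined for each element $t$ of each list $\eta$ of positive numbers, such that $\sum_{t\in\eta}\pi(t,\eta)\le1$ and we always have*

$$\alpha_i^{-1}\ge\sum_j\frac{|A_{ij}|^2}{\pi(A_{ij},\eta_j^1)}.$$

*The same holds for the real and for the complex matrices, with the corresponding lists.*

**Proof:** Sufficiency is Lemma 2.1. For necessity, take $f$ from Theorem 3.1 and put

$$\pi(t,\eta)=\sup_\xi\frac{|t|^2}{f(t,\xi,\eta)},$$

the supremum being over all lists $\xi$ that contain $t$.

Let $\eta=(t_1,\dots,t_n)$, and let $\xi_m$ be any list containing $t_m$. There is a matrix whose rows have the lists $\xi_m$, share one column with the list $\eta$, and otherwise have disjoint supports. For that column, (3.1) gives

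$$\sum_m|t_m|^2/f(t_m,\xi_m,\eta)\le1.$$

The $\xi_m$ can be chosen independently, so $\sum_m\pi(t_m,\eta)\le1$. The inequality for $\alpha_i$ follows from (3.1), since $f(t,\xi,\eta)\ge|t|^2/\pi(t,\eta)$. ∎

Thus every such method is justified by a splitting of the kind used by De Pierro [8], in which each column divides a unit mass among its entries. CAV divides it equally, and Theorem 2.1 uses $\omega_{ij}/Z_j$. By Theorem 2.2, no row weights with $\|G\|_2\le1$, however they are computed, can always be within a factor smaller than $H_s$ of all the weights $p_{ai}^{-1}$.

## 5 Block-iterative Algorithms

Let finitely many blocks $B_n$ cover the set of rows. Let $A_n$ consist of the rows in $B_n$, with zero columns removed, and let $A_i$ be the $i$th row of $A$. Applying a rule with $\beta_j=1$ to $A_n$ gives weights $\alpha_{ni}$. Taking the blocks cyclically, we obtain the iteration

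$$x^k=x^{k-1}+\lambda\sum_{i\in B_n}\alpha_{ni}\big(b_i-(Ax^{k-1})_i\big)A_i^\dagger.\tag{5.1}$$

The CAV rule yields BICAV [7].

**Corollary 5.1** *Let $\mathcal M$ be the class of non-negative, real, or complex matrices, and consider a rule of depth $d$ with $\beta_j=1$. The iteration (5.1) converges for every consistent system with matrix in $\mathcal M$, every choice of blocks, every $x^0$, and every $\lambda$ in $(0,2)$, if and only if (3.1) holds for some $f$. The limit is then the solution nearest to $x^0$.*

**Proof:** For necessity, take a single block and use Theorem 4.1, whose divergent example is consistent.

For sufficiency, Lemma 2.1 shows that each scaled block, with rows $\sqrt{\alpha_{ni}}A_i$, has norm at most one. By [3, Theorem 3.1], the cyclic block Landweber iteration for a consistent system with such blocks converges to the solution nearest to $x^0$, for any fixed $\lambda$ in $(0,2)$. Apply this to the system formed by stacking the scaled blocks, which has the same solutions as $Ax=b$. ∎

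In particular, the weights of Theorem 2.1 may be computed block by block. The resulting method converges on consistent systems. In each row, its denominator is at most $H_{s(A_n)}$ times the smallest of the numbers $p_{ai}(A_n)$, $0\le a\le2$, one of which is the BICAV denominator.
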